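# Relationship between Sufficiency of the Maximum Principle and Concavity of the Generator for Stochastic Recursive Utilities and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Yu proved that the maximum principle for stochastic recursive control is sufficient when the Hamiltonian is convex and the terminal map is linear. A change of utility scale can destroy this hypothesis without changing the problem. We find the exact condition for linear state equations and deterministic generators. For a $C^2$ generator of at most quadratic growth, under derivative bounds and nonexplosion and attainability assumptions, four properties of the utility on bounded plans are equivalent: the maximum principle is sufficient in every complete market with random coefficients; one upper level set is convex; the utility is concave over every time interval in some time-dependent scale; an explicit linear differential inequality has a weak solution. For a $C^1$ Lipschitz generator and a linear terminal map, sufficiency for all linear systems with deterministic coefficients holds if and only if the generator itself is concave. For a portfolio problem with nonlinear discounting, we compute the exact horizon beyond which sufficiency fails in some market.

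## 1. Introduction

A stochastic recursive utility is the initial value of a backward stochastic differential equation (BSDE)
$$-dY(r)=f(r,Y(r),Z(r),c(r))\,dr-Z(r)\cdot dW(r)\tag{1}$$
with $Y(T)=\phi(\xi)$, where $\xi$ is a terminal payoff and $c$ is a consumption stream. Such equations go back to Pardoux and Peng [1], and their use as utilities to Duffie and Epstein [2] and El Karoui et al. [3]. When $(\xi,c)$ comes from a controlled state equation, one obtains a stochastic recursive optimal control problem. Peng established its maximum principle on convex control domains [4] and its dynamic programming principle [5], and Hu [6] treated nonconvex domains. Shi and Yu [7] connected the two methods for smooth value functions, and Nie et al. [8] did so without smoothness.

The maximum principle is in general only necessary. Shi and Yu [7, Lemma 4] showed that it is sufficient if the terminal map is linear and the Hamiltonian is convex in $(x,y,z,u)$. For a linear state equation, this asks that the generator be concave. Concavity plays the same part in the utility gradient method [9, 10]. The sufficient condition of Hu et al. [11] for quadratic generators also reduces to convexity of the Hamiltonian when the diffusion coefficient is linear.

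This hypothesis behaves differently from the other statements in [7]. Replace $Y(r)$ by $\Phi(r,Y(r))$, where $\Phi$ is smooth and $\Phi_y>0$. The optimal controls do not change. The necessary condition, the verification theorem and the relation $p=V_xq$ all keep their form, but concavity of the generator does not. This suggests a question: *for which generators is the maximum principle sufficient, and is concavity in some scale the only possible reason?*

Two lines of earlier work come closest. Using a representation of generators that extends the one of Briand et al. [12], Jiang [13] showed that a Lipschitz generator with $f(t,y,0)=0$ defines a concave $g$-expectation only if it is independent of $y$ and concave in $z$. See Ferrari et al. [14] for recent results on dynamic risk measures. These works allow random generators, but derive concavity of the generator from concavity of the functional, which itself depends on the scale.

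In utility theory, de Finetti [15] and Fenchel [16] found that convex preferences need not have a concave representation; see also Kannai [17] and Debreu [18]. Debreu and Koopmans [19] showed that additive separability forces concavity of all summands but at most one, and Ararat et al. [20] applied this to conditional risk measures. A recursive utility, however, is not additively separable in general. To our knowledge, no necessary and sufficient condition on its generator was known, either for convexity of preferences or for sufficiency of the maximum principle.

We give such conditions for deterministic generators. Section 2 states the problem and proves a dynamic programming inequality for the second variation of the utility. Section 3 contains the main results. Theorem 7 characterizes sufficiency for bounded plans in complete markets, under assumptions (H1)–(H3) below. Theorem 9 is a converse to [7, Lemma 4] for $C^1$ Lipschitz generators. Section 4 solves the criterion for a class of portfolio problems and finds a critical horizon. Section 5 lists some remaining questions.

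*Notations.* We write $w=(y,z,c)$, and $Df$, $D^2f$ for the gradient and Hessian of $f$ in $w$. Subscripts on $f,\phi,\Phi,a$ denote derivatives, and primes denote variations. The first unit vector of $\mathbb R^d$ is $e_1$. A process $\gamma$ is called BMO if $\int\gamma\cdot dW$ is a BMO martingale. A random variable or process is *compactly valued* in an open set if its values lie in a compact subset of it. The constant $C$ may change from line to line.

## 2. Problem Statement and Preliminaries

Let $W$ be a $d$-dimensional Brownian motion, let $(\mathcal F^s_t)_{t\ge s}$ be the augmented filtration of its increments after time $s$, and let $T>0$. Let $I,D\subset\mathbb R$ be open intervals and $\mathcal O\subset\mathbb R^m$ an open convex set. The case $m=0$, with no consumption, is allowed. We are given deterministic functions $f:[0,T]\times I\times\mathbb R^d\times\mathcal O\to\mathbb R$ and $\phi:D\to I$.

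**(H1)** $f$, $Df$ and $D^2f$ are continuous. The functions $f_y$, $f_c$ and $D^2f$ are bounded, uniformly in $(t,z)$, when $(y,c)$ ranges over a compact set. The map $\phi$ is $C^2$ with $\phi_x>0$.

**(H2)** For compact $K\subset\mathcal O$, the solutions of $-\dot y=\max_{c\in K}f(t,y,0,c)$ and of $-\dot y=\min_{c\in K}f(t,y,0,c)$ through any point of $[0,T]\times I$ extend backward to time $0$ within $I$.

By (H1), $|f_z|\le C(1+|z|)$ and $|f|\le C(1+|z|^2)$ for $(y,c)$ in a compact set.

We use two known results. First, a BSDE with bounded terminal value and continuous generator bounded by $C(1+|z|^2)$ has a solution with $Y$ bounded [22], and $Z$ is then BMO. Second [23, 24], let $\beta$ be bounded and $\gamma$ be BMO, and let $|\zeta|+\int_s^t|g|\,dr$ have all moments. Then
$$-dV=(\beta V+\gamma\cdot\Lambda+g)\,dr-\Lambda\cdot dW,\qquad V(t)=\zeta,$$
has a unique solution with all moments. For each $l$ there are $l_1$ and $C$, depending only on $l$, $T$ and the bounds on $\beta,\gamma$, such that
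$$\Big\|\sup|V|+\Big(\int_s^t|\Lambda|^2dr\Big)^{1/2}\Big\|_{L^l}\le C\Big\||\zeta|+\int_s^t|g|\,dr\Big\|_{L^{l_1}}.\tag{2}$$
For $\mathcal F^s$-adapted data, $V(s)=\mathbb E[\Gamma(t)\zeta+\int_s^t\Gamma g\,dr]$, where $d\Gamma=\Gamma(\beta\,dr+\gamma\cdot dW)$ and $\Gamma(s)=1$. Moreover, $\sup\Gamma\in L^{1+\varepsilon}$ for some $\varepsilon>0$.

Let $\eta$ be $\mathcal F^s_t$-measurable and compactly valued in $I$, and let $c$ be $\mathcal F^s$-progressive and compactly valued in $\mathcal O$. Then (1) has a unique solution on $[s,t]$ with $Y(t)=\eta$ and $Y$ compactly valued in $I$. To see this, truncate $f$ in $y$, solve, linearize differences of solutions, and compare with the equations in (H2). We put $\mathcal E_{s,t}(\eta,c)=Y(s)$. By linearization, this number is strictly increasing in $\eta$. For data in fixed compact sets, it is Lipschitz in the uniform norm and continuous under convergence of $\eta$ in probability. As in [7], we define $q$ by
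$$dq=q\,(f_y\,dr+f_z\cdot dW),\qquad q(s)=1.\tag{3}$$

A *plan* at time $t<T$ is a pair $\pi=(\xi,c)$, where $\xi$ is $\mathcal F^t_T$-measurable and compactly valued in $D$, and $c$ is as above on $[t,T]$. Its utility is $U_t(\pi)=\mathcal E_{t,T}(\phi(\xi),c)$. A *direction* is a bounded pair $\pi'=(\xi',c')$ with the same measurability. The first two derivatives of $U_t(\pi+\lambda\pi')$ at $\lambda=0$ are denoted by $U_t'(\pi;\pi')$ and $U_t''(\pi;\pi')$.

**(H3)** For each $t<T$, $U_t$ takes every value in $I$.

Plans can be concatenated. Let $\pi_v$ be plans at time $t$ with values in common compact sets, where $v$ ranges over finitely many bounded sets on each of which $v\mapsto\pi_v$ is uniformly continuous in the uniform norm. For an $\mathcal F^s_t$-measurable parameter $\chi$, let $c\oplus\pi_\chi$ be the plan that consumes $c$ on $[s,t]$ and then follows $\pi_\chi$. Then
$$U_s(c\oplus\pi_\chi)=\mathcal E_{s,t}\big(U_t(\pi_v)|_{v=\chi},\,c\big).\tag{4}$$
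This follows from uniqueness if $\chi$ takes finitely many values, and from uniform approximation in general.

A *market* is a triple $(\rho,\theta,\kappa)$ of progressive processes, with $\rho,\kappa$ bounded and $\theta$ BMO. Wealth follows the linear equation
$$dX=(\rho X+\theta\cdot u-\kappa\cdot c)\,dr+u\cdot dW,\qquad X(0)=x.\tag{5}$$
A progressive control $(u,c)$ with $\int_0^T|u|^2dr<\infty$ is *admissible* if $X$ is bounded and $(X(T),c)$ is a plan. We identify the control with this plan.

**Problem (P).** Given a market and $x$, maximize $U_0(X(T),c)$ over the admissible controls.

With the signs of [7], the Hamiltonian is $H=p(\rho x+\theta\cdot u-\kappa\cdot c)+k\cdot u-qf$. The adjoint equation and the maximum condition read
$$\begin{aligned}&-dp=\rho p\,dr-k\cdot dW,\qquad p(T)=-\phi_x(X(T))\,q(T),\\&\theta p+k=0,\qquad \kappa p+qf_c=0.\end{aligned}\tag{6}$$
An admissible control is an *extremal* if some adapted pair $(p,k)$ satisfies (6). Assumptions (H1)–(H3) are in force for the rest of this section.

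**Lemma 1** (variations). *Let $\eta^\lambda$ be $C^2$ and $c^\lambda$ affine in a finite-dimensional parameter $\lambda$, as maps into $L^\infty$. Then $\mathcal E_{s,t}(\eta^\lambda,c^\lambda)$ is $C^2$ in $\lambda$. Along a line, the first variation $w'=(Y',Z',c')$ solves*
$$-dY'=Df\cdot w'\,dr-Z'\cdot dW,\qquad Y'(t)=\eta',\tag{7}$$
*and*
$$Y'(s)=\mathbb E\Big[q(t)\eta'+\int_s^tq\,f_c\cdot c'\,dr\Big],\qquad Y''(s)=\mathbb E\Big[q(t)\eta''+\int_s^tq\,D^2f[w',w']\,dr\Big].\tag{8}$$

*Proof.* This is the usual argument; compare [24]. The quotient $\delta w=(w^{\lambda+h}-w^\lambda)/h$ solves a linear BSDE with coefficients $\int_0^1Df(w^\lambda+vh\,\delta w)\,dv$. It is therefore bounded in all the norms of (2). The difference $\delta w-w'$ solves a linear BSDE whose terminal value tends to zero and whose free term is bounded by $C|h||\delta w|^2$. Hence $\delta w\to w'$.

The difference quotient of $w'$ solves a linear BSDE with free term
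$$\int_0^1D^2f(w^\lambda+vh\,\delta w)\,dv\;[\delta w,(w')^{\lambda+h}].$$
By (2) this quotient is bounded, so $w'$ is continuous in $\lambda$. Since $D^2f$ is bounded and continuous, the free term then converges to $D^2f[w',w']$ in the norms on the right of (2). Mixed derivatives, and continuity of the second derivatives, are obtained in the same way. The formula for linear BSDEs gives (8). $\square$

**Lemma 2** (extremals). *In any market, every plan at time $0$ is admissible for exactly one initial wealth. If $\bar\pi$ is an extremal with initial wealth $\bar x$ and $\pi$ has initial wealth $x$, then $p(0)<0$ and*
$$U_0'(\bar\pi;\pi-\bar\pi)=-p(0)(x-\bar x).\tag{9}$$
*Every plan at time $0$ is an extremal in some market.*

*Proof.* Let $d\Gamma=-\Gamma(\rho\,dr+\theta\cdot dW)$ and $\Gamma(0)=1$. For an admissible control, $\Gamma X+\int\Gamma\kappa\cdot c\,dr$ is a local martingale dominated by $C\sup\Gamma$. Thus
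$$\Gamma(t)X(t)=\mathbb E\Big[\Gamma(T)\xi+\int_t^T\Gamma\kappa\cdot c\,dr\,\Big|\,\mathcal F^0_t\Big].$$
Conversely, for any plan this formula defines a bounded $X$, and martingale representation supplies $u$.

Conditions (6) say that $p=-\nu\Gamma$ for a constant $\nu>0$, and that
$$q(T)\phi_x(\bar\xi)=\nu\Gamma(T),\qquad qf_c=\nu\Gamma\kappa.\tag{10}$$
Together with (8), this gives (9).

Finally, given $\bar\pi$, let $\mathbb Q$ be the measure under which $W-\int f_z\,dr$ is a Brownian motion. The process $L(t)=\mathbb E^{\mathbb Q}[\phi_x(\bar\xi)\mid\mathcal F^0_t]$ is bounded and bounded away from zero. Hence $dL=L\,\ell\cdot(dW-f_z\,dr)$, where $\ell$ is BMO under $\mathbb Q$ and therefore under the original measure [23]. Take $\rho=-f_y$, $\theta=-f_z-\ell$ and $\kappa=f_c/L$. Then $\Gamma=qL/L(0)$, and (10) holds with $\nu=L(0)$. $\square$

Next we introduce the value function of an auxiliary problem:
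$$a^*(t,y)=\sup\{U_t''(\pi;\pi'):\ U_t(\pi)=y,\ U_t'(\pi;\pi')=1\},\qquad (t,y)\in[0,T)\times I.\tag{11}$$
For a single function of finitely many variables, this supremum is the classical quantity of concavifiability theory [16, 17]. We will study its evolution in $t$.

**Lemma 3** (selection). *The function $a^*(t,\cdot)$ is lower semicontinuous with values in $(-\infty,+\infty]$. Let $\psi<a^*(t,\cdot)$ be continuous on a compact interval $K\subset I$. Then there are plans $\pi_y$ and directions $\pi'_y$, $y\in K$, piecewise uniformly continuous in $y$, such that*
$$U_t(\pi_y)=y,\qquad U_t'(\pi_y;\pi_y')=1,\qquad U_t''(\pi_y;\pi_y')>\psi(y).$$

*Proof.* By (8), the derivative of $U_t$ in the direction $(1,0)$ is positive. With (H3), this shows that the set in (11) is nonempty.

Let $(\pi,\pi')$ be feasible in (11) at $y_0$, and put $G(x,\lambda)=U_t(\pi+x(1,0)+\lambda\pi')$. This function is $C^2$ near $(0,0)$ and $G_x>0$. Solve $G(x(y),0)=y$ near $y_0$, and set
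$$\pi_y=\pi+x(y)(1,0),\qquad \pi'_y=\pi'/G_\lambda(x(y),0).$$
These pairs are feasible at $y$, and their second derivative is continuous in $y$. This proves lower semicontinuity, and a finite cover of $K$ gives the family. $\square$

**Lemma 4** (propagation of convexity). *If $\{U_0\ge y_0\}$ is convex for one $y_0\in I$, then $U_t$ is quasiconcave for every $t\in(0,T)$.*

*Proof.* Fix $t$ and $y\in I$. By (H3) there are $\eta,c$ with $\mathcal E_{0,t}(\eta,c)=y_0$. For $A\in\mathcal F^0_t$, put $\eta_x=y\mathbf 1_A+(\eta+x)\mathbf 1_{A^c}$. Fix a small $x_0>0$. If $\mathbb P(A)>0$ is small enough, then
$$\mathcal E_{0,t}(\eta_{-x_0},c)<y_0<\mathcal E_{0,t}(\eta_{x_0},c).$$
So $\mathcal E_{0,t}(\eta_x,c)=y_0$ for some $x$.

Given a plan $\pi$ at time $t$, let $\hat\pi$ consume $c$ until time $t$, and then follow $\pi$ on $A$ and the plan $\pi_{\eta+x}$ of Lemma 3 on $A^c$. The map $\pi\mapsto\hat\pi$ is affine. By (4) and strict monotonicity, $U_0(\hat\pi)\ge y_0$ if and only if $U_t(\pi)\ge y$. Hence $\{U_t\ge y\}$ is convex. $\square$

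**Lemma 5** (dynamic programming inequality). *Let $0\le s<t<T$, and let $w,w'$ solve (1), (7) on $[s,t]$ with $\eta',c'$ bounded. If $Y'(s)=1$, then, with $0\cdot\infty=0$,*
$$\mathbb E\Big[\int_s^tq\,D^2f[w',w']\,dr+q(t)\,a^*(t,Y(t))\,Y'(t)^2\Big]\le a^*(s,Y(s)).\tag{12}$$
*If $Y'(s)=0$ and $U_s$ is quasiconcave, the left side is at most $0$.*

*Proof.* Take $\psi,\pi_y,\pi_y'$ as in Lemma 3 on a compact interval containing the range of $\eta$. Put $F(y,\lambda)=U_t(\pi_y+\lambda\pi'_y)$. By construction, $F$ is $C^2$ in small $\lambda$, uniformly in $y$. For $\hat\pi=c\oplus\pi_\eta$ and $\hat\pi'=c'\oplus\eta'\pi'_\eta$, formula (4) gives
$$U_s(\hat\pi+\lambda\hat\pi')=\mathcal E_{s,t}\big(F(\eta,\lambda\eta'),\,c+\lambda c'\big).$$
By Lemma 1, $U_s(\hat\pi)=Y(s)$, $U_s'(\hat\pi;\hat\pi')=Y'(s)$, and
$$U_s''(\hat\pi;\hat\pi')\ge\mathbb E\Big[\int_s^tq\,D^2f[w',w']\,dr+q(t)\psi(\eta)\eta'^2\Big].$$
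In the first case the left side is at most $a^*(s,Y(s))$. In the second it is at most $0$, because a quasiconcave function of one variable has no interior strict local minimum. Now let $\psi\uparrow a^*(t,\cdot)$, which is possible by lower semicontinuity. $\square$

## 3. Relationship between Sufficiency and Concavity

For a function $a(t,y)$, parameters $(z,c)$ and a vector $w'=(y',z',c')$, define
$$\begin{aligned}\mathcal Ma={}&D^2f[w',w']+\Big(a_t+\tfrac12|z|^2a_{yy}+(z\cdot f_z-f)\,a_y-f_y\,a\Big)y'^2\\&+2a_y\,y'\,z\cdot z'-2a\,y'f_c\cdot c'+a|z'|^2.\end{aligned}\tag{13}$$
This is a quadratic form in $w'$, and it is affine in $a$.

We call $a:[0,T)\times I\to\mathbb R$ a *concavifying index* if it has the following properties.

1. It is locally bounded, right-continuous in $t$, and locally Lipschitz in $y$, locally uniformly in $t$.
2. For each fixed $(z,c,w')$, $\mathcal Ma\le0$ in the sense of distributions on $(0,T)\times I$.
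3. For each compact $K\subset D$,
$$\liminf_{t\uparrow T}\ \min_{x\in K}\Big(a(t,\phi(x))-\frac{\phi_{xx}(x)}{\phi_x(x)^2}\Big)\ge0.\tag{14}$$

The function $a=0$ is a concavifying index exactly when $f(t,\cdot)$ and $\phi$ are concave.

**Remark 6.** Let $\Phi(t,y)$ be smooth with $\Phi_y>0$, and put $a=-\Phi_{yy}/\Phi_y$. The process $\Phi(t,Y(t))$ has generator
$$\tilde f=\Phi_y\big(f+\tfrac12a|z|^2\big)-\Phi_t$$
in the variables $(\Phi,\Phi_yz,c)$. Along a straight line in these variables, $y''=ay'^2$ and $z''=2ay'z'+a_yy'^2z$. Substitution shows that the second derivative of $\tilde f$ along the line is $\Phi_y\mathcal Ma$. For smooth scales, therefore, $\mathcal Ma\le0$ means that the rescaled generator is concave.

We can now state the main result.

**Theorem 7.** *Let (H1)–(H3) hold. The following are equivalent.*

*(i) In every market and for every initial wealth, every extremal is optimal for Problem (P).*

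*(ii) The set of plans $\{U_0\ge y_0\}$ is convex for at least one $y_0\in I$.*

*(iii) There are $C^2$ functions $\Phi^t$ on $I$ with positive derivative, $0\le t<T$, such that, with $\Phi^T=\phi^{-1}$, the map*
$$(\eta,c)\mapsto\Phi^s\big(\mathcal E_{s,t}((\Phi^t)^{-1}(\eta),c)\big)$$
*is concave for all $0\le s<t\le T$.*

*(iv) There is a concavifying index.*

*In this case $a^*$ is the smallest concavifying index. Every index $a$ gives a scale in (iii) through $-\Phi^t_{yy}/\Phi^t_y=a(t,\cdot)$.*

*Proof.* **(iii)⇒(i).** The functional $\Phi^0\circ U_0$ is concave. By (9), its derivative at an extremal vanishes toward every plan with the same initial wealth. So the extremal is optimal.

**(i)⇒(ii).** Suppose that $U_0$ is not quasiconcave. Then, on some segment with endpoints $\pi_0,\pi_1$, it has an interior minimum point $\bar\pi$ with $U_0(\bar\pi)<U_0(\pi_1)$. In particular, $U_0'(\bar\pi;\pi_1-\bar\pi)=0$. By Lemma 2, $\bar\pi$ is an extremal in some market, and by (9), $\pi_1$ has the same initial wealth there. This contradicts (i).

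**(ii)⇒(iv).** We solve (1) and (7) forward in time, treating $Z$ and $Z'$ as controls, a device familiar from [21]. Lemma 5 applies whenever $Y$ stays in a compact subset of $I$ and $Y'$ stays bounded. Fix $c_0\in\mathcal O$, and call a solution of $-\dot y=f(r,y,0,c_0)$ a *riskless path*. In Steps 1 and 2 we take $c=c_0$ and $c'=0$.

*Step 1: bounds.* Let $0<t<T$ and $s=t-h>0$. Let $Y$ be the riskless path with $Y(t)=y$. Take $Y'(s)=0$, with $Z'=e_1$ until $|W(r)-W(s)|$ reaches $1$ and $Z'=0$ afterward. For any real $\psi<a^*(t,y)$, Lemmas 4 and 5 give
$$h\big(f_{z_1z_1}(t,y,0,c_0)+\psi\big)+o(h)\le0.$$
Therefore $a^*(t,y)\le-f_{z_1z_1}(t,y,0,c_0)$.

Next let $0\le s<t<T$, $Y(s)=y$, $Y'(s)=1$ and $Z'=0$. Let $Z$ be any bounded control that keeps $Y$ in a fixed compact set. Then $Y'=\exp(-\int f_y\,dr)$, and (12) gives
$$a^*(s,y)\ge\mathbb E^{\mathbb Q}\Big[e^{-\int_s^tf_y\,dr}\,a^*(t,Y(t))\Big]-C(t-s),\tag{15}$$
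where $W-\int f_z\,dr$ is a $\mathbb Q$-Brownian motion. By (H1), neither $C$ nor the bound on $f_y$ depends on $Z$. With $Z=0$ and $t$ fixed, (15) and Lemma 3 show that $a^*$ is locally bounded below on $[0,T)\times I$. Hence $a^*$ is bounded on $(0,T_1]\times K$ for every $T_1<T$ and compact $K\subset I$.

*Step 2: regularity.* Fix $(t_0,y_1)\in[0,T)\times I$. We claim that
$$a^*(s,y)\ge a^*(t,\hat y)-C(|y-\hat y|+t-s)\tag{16}$$
whenever $s<t$ and $(s,y),(t,\hat y)$ lie in a small neighborhood of $(t_0,y_1)$.

Choose $\delta>0$ with $K=[y_1-3\delta,y_1+3\delta]\subset I$. Let $\bar y$ be the riskless path with $\bar y(t)=\hat y$. Start from $Y(s)=y$ and put $\Delta=Y-\bar y$. If the neighborhood is small, then
$$|\Delta(s)|\le|y-\hat y|+C(t-s)<\delta.$$
Assume $\Delta(s)\ge0$; the other case is symmetric.

For $R\ge1$, take $Z=Re_1$ until the first time $\tau$ at which $\Delta\in\{0,\delta\}$, and $Z=0$ afterward. For a small neighborhood, $Y$ stays in $K$ whatever $R$ is. If $\Delta$ reaches $0$ at time $\tau\le t$, then $Y(t)=\hat y$.

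Before $\tau$, the process $\Delta$ has diffusion coefficient $R$. Its $\mathbb Q$-drift is bounded by $C_0R^2$, with $C_0$ independent of $R$. Put $\mu=2C_0+2$ and $S(x)=(1-e^{-\mu x})/\mu$. Itô's formula gives
$$\mathbb E^{\mathbb Q}S(\Delta(\tau\wedge t))+R^2e^{-\mu\delta}\,\mathbb E^{\mathbb Q}[\tau\wedge t-s]\le S(\Delta(s))\le\Delta(s).$$
Consequently,
$$\mathbb Q(Y(t)\ne\hat y)\le\frac{\Delta(s)}{S(\delta)}+\frac{\delta e^{\mu\delta}}{R^2(t-s)}.$$
Insert this in (15), use the bounds of Step 1, and let $R\to\infty$. This proves (16).

By (16), $a^*(t,y)-Ct$ is locally nonincreasing in $t$, and its one-sided limits in $t$ are locally Lipschitz in $y$. Thus
$$a(t,y):=\lim_{r\downarrow t}a^*(r,y)$$
has property 1, and $a\le a^*$. Outside a countable set of times, the two one-sided limits agree at all rational $y$, and hence at all $y$. At those times $a(t,\cdot)=a^*(t,\cdot)$.

*Step 3: the differential inequality.* Fix $z$, $c$ and $w'=(1,z',c')$, and let $(t,y)$ range over a compact subset of $(0,T)\times I$. Start from $Y(t)=y$ and $Y'(t)=1$ with the constant inputs $c,c'$. Take $(Z,Z')=(z,z')$ until $|W(r)-W(t)|$ reaches a small fixed level, and $(Z,Z')=0$ afterward.

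Let $B$ be the stopped Brownian increment at time $t+h$. Its law does not depend on $(t,y)$, and stopping occurs before $t+h$ with probability $o(h)$. From (3) and (7),
$$d(qY'^2)=q\big(|Z'|^2-f_yY'^2-2Y'f_c\cdot c'\big)dr+q\big(Y'^2f_z+2Y'Z'\big)\cdot dW.\tag{17}$$
Evaluating the coefficients at $(t,y,z,c)$, we obtain
$$Y(t+h)=y-hf+z\cdot B+R_1,\qquad q(t+h)Y'(t+h)^2=\Lambda+R_2,$$
where
$$\Lambda=1+(f_z+2z')\cdot B+h\big(|z'|^2-f_y-2f_c\cdot c'\big).$$
By continuity of the coefficients, $\|R_1\|_{L^2}=o(h)$, $\mathbb ER_2=o(h)$ and $\|R_2\|_{L^2}=o(\sqrt h)$, uniformly in $(t,y)$. Since $a$ is locally bounded and Lipschitz in $y$, (12) yields
$$a(t,y)\ge\mathbb E\big[a(t+h,\,y-hf+z\cdot B)\,\Lambda\big]+h\,D^2f[w',w']-o(h),\tag{18}$$
provided that $t$ and $t+h$ avoid the countable exceptional set.

Moving the point at which $f$ and its derivatives are evaluated by $O(\varepsilon)$ changes the right side by at most $h\,\omega(\varepsilon)$, where $\omega(\varepsilon)\to0$. Here we use the Lipschitz bound again, together with $\mathbb EB=0$ and $\mathbb E|B|^2\le dh$. Put
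$$a^\varepsilon(t,y)=\iint a(t+\varepsilon r,y+\varepsilon x)\,j(r,x)\,dr\,dx,\tag{19}$$
where $j$ is a smooth probability density with compact support in $(0,1)\times(-1,1)$. Averaging (18) shows that $a^\varepsilon$ satisfies the same inequality with the extra error $h\,\omega(\varepsilon)$. Taylor expansion as $h\to0$ now gives $\mathcal Ma^\varepsilon\le\omega(\varepsilon)$. Letting $\varepsilon\to0$, we get property 2 for $y'=1$. Homogeneity and continuity in $w'$ give it for all $w'$.

*Step 4: the terminal condition.* For $x$ in a compact subset of $D$ and $t$ near $T$, the riskless path through $(t,\phi(x))$ ends at $\phi(x_t)$, where $x_t\to x$ uniformly. For the constant plan $(x_t,c_0)$ and the direction $(1,0)$, (8) gives $U_t'\to\phi_x(x)$ and $U_t''\to\phi_{xx}(x)$ uniformly. Hence (14) holds for $a^*$, and so for $a$.

**(iv)⇒(iii).** Let $a$ be any concavifying index and define $a^\varepsilon$ by (19). In (13), only the coefficients $D^2f$, $z\cdot f_z-f$, $f_y$ and $f_c$ depend on $(t,y)$. They multiply $1$, $a_y$ or $a$, all of which are locally bounded. Mollifying property 2 therefore gives, for $(t,y,c)$ in a compact subset of $[0,T)\times I\times\mathcal O$,
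$$\mathcal Ma^\varepsilon\le e_\varepsilon(z,c,w'),\qquad 0\le e_\varepsilon\le C\big(|w'|^2+|z|^2y'^2\big),$$
where $e_\varepsilon\to0$ pointwise.

Let $w,w'$ be as in Lemma 1. By (17) and Itô's formula, the process
$$q(r)\,a^\varepsilon(r,Y(r))\,Y'(r)^2+\int_s^rq\,D^2f[w',w']\,dv$$
has drift $q\,\mathcal Ma^\varepsilon$. The variables $\sup|Y'|$, $\int|Z|^2dr$ and $\int|Z'|^2dr$ have all moments, and $\sup q$ has a moment of order greater than one. So the stochastic integral is a martingale, and $\mathbb E\int q\,e_\varepsilon\,dr\to0$ by dominated convergence. Also $a^\varepsilon\to a$ pointwise by property 1. For $t<T$ we obtain
$$\mathbb E\Big[\int_s^tq\,D^2f[w',w']\,dr+q(t)\,a(t,Y(t))\,Y'(t)^2\Big]\le a(s,Y(s))\,Y'(s)^2.\tag{20}$$

Define $\Phi^t$ as in the statement, and let $\Phi^t(\eta^\lambda)$ and $c^\lambda$ be affine in $\lambda$. If $t<T$, then $\eta''=a(t,\eta)\eta'^2$. Thus (8) and (20) give
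$$Y''(s)\le a(s,Y(s))\,Y'(s)^2.\tag{21}$$
If $t=T$, then $\eta^\lambda=\phi(\xi+\lambda\xi')$. Apply (20) on $[s,t_1]$ and let $t_1\uparrow T$. By comparison with the equations in (H2), $Y(t_1)$ lies in a fixed compact subset of $\phi(D)$ for $t_1$ near $T$. So (14) gives
$$\liminf_{t_1\uparrow T}\mathbb E\big[q(t_1)\,a(t_1,Y(t_1))\,Y'(t_1)^2\big]\ge\mathbb E\big[q(T)\phi_{xx}(\xi)\xi'^2\big],$$
and (21) follows again. Inequality (21) says that $\Phi^s(Y^\lambda(s))$ has a nonpositive second derivative in $\lambda$. This is (iii).

Finally, (21) with $t=T$ shows that $a^*\le a$ for every concavifying index $a$. The index built in Step 2 satisfies $a\le a^*$, so it equals $a^*$. $\square$

**Remark 8.** Under these conditions, the relation $p=V_xq$ of [7] holds at the initial time without a smoothness assumption on $V$. Let $V(x)$ be the infimum of $-U_0$ for initial wealth $x$, and let $\bar\pi$ be an extremal at $\bar x$. Concavity of $\Phi^0\circ U_0$ and (9) give
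$$V(x)\ge V(\bar x)+p(0)(x-\bar x)+o(|x-\bar x|).$$
Adding a constant to $\bar\xi$ gives the reverse inequality. Hence $V_x(\bar x)$ exists and equals $p(0)$.

We now turn to the class of generators used in [7]. In the next theorem, (H1)–(H3) are replaced by the following assumption, and plans are only required to be square integrable.

**(H4)** $I=D=\mathbb R$, $\mathcal O=\mathbb R^m$ and $\phi(x)=x$. The functions $f$ and $Df$ are continuous, and $Df$ is bounded.

A *linear system* is an equation in some $\mathbb R^n$,
$$dX=(A_0X+B_0u)\,dr+\sum_{i=1}^d(A_iX+B_iu)\,dW_i,\qquad X(0)=x,$$
together with the plan $\pi=(M^\top X(T),\,NX+Lu)$. All matrices are deterministic and continuous in time. Controls are square integrable and take values in a convex set $\mathbb U$.

The maximum condition of [4, 7] is $\langle H_u,v-\bar u\rangle\ge0$ for all $v\in\mathbb U$. By the duality identity $U_0'(\bar\pi;\pi-\bar\pi)=-\mathbb E\int_0^T\langle H_u,u-\bar u\rangle\,dr$ (see [4]), it is equivalent to
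$$U_0'(\bar\pi;\pi-\bar\pi)\le0\quad\text{for every control }u.\tag{22}$$

**Theorem 9.** *Let (H4) hold. The following are equivalent.*

*(a) For every linear system, the maximum condition is sufficient for optimality.*

*(b) The set $\{U_0\ge y_0\}$ is convex for at least one $y_0\in\mathbb R$.*

*(c) The function $f(t,\cdot)$ is concave for every $t$.*

*Proof.* Under (c), $U_0$ is concave by the comparison theorem [3]. This gives (b), and with (22) it gives (a), as in [7, Lemma 4]. For the converses, we first show that each of (a) and (b) makes $U_t$ quasiconcave for $0<t<T$.

Under (b), the proof of Lemma 4 applies, with constant plans as the family $\pi_y$. Assume (a), and suppose that $U_t$ is not quasiconcave. On some segment $U_t$ falls below both endpoint values. By the mean value theorem, there are then plans $\pi_0,\pi_1$ with
$$U_t(\pi_1)>U_t(\pi_0),\qquad U_t'(\pi_0;\pi_1-\pi_0)<0.\tag{23}$$
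Both inequalities persist under small $L^2$ perturbations. By density of the linear span of stochastic exponentials, we may assume that
$$\pi_i=\Big(\sum_jm_{ij}E_j(T),\ \sum_jn_{ij}(\cdot)E_j(\cdot)\Big),\qquad dE_j=E_j\,h_j\cdot dW,\quad E_j(0)=1.$$
Here the sums are finite, and $h_j,n_{ij}$ are deterministic, continuous, and zero on $[0,t]$.

Choose a continuous $b\ge0$ supported in $(0,t)$ with $\int b\,dr=1$. Take $\mathbb U=[0,1]$, and take as states the $E_j$ and the solutions of
$$d\hat E_j=bu\,dr+\hat E_j\,h_j\cdot dW,\qquad \hat E_j(0)=0.$$
After time $t$ we have $\hat E_j=\lambda E_j$, where $\lambda=\int_0^tbu\,dr\in[0,1]$. Suitable linear outputs therefore produce the plan $0\oplus(\pi_0+\lambda(\pi_1-\pi_0))$. At $\bar u=0$, the derivative in (22) is
$$\mathbb E[q(t)\lambda]\;U_t'(\pi_0;\pi_1-\pi_0)\le0.$$
Yet $u=1$ is strictly better by (23). This contradicts (a).

It remains to deduce (c) from quasiconcavity of the $U_t$. Let $A\in\mathcal F^s_{s+h}$ have probability $1/2$, and let $\pi_0,\pi_1$ be plans at time $s+h$. Their *lottery* consumes $0$ on $[s,s+h]$, and then follows $\pi_0$ on $A$ and $\pi_1$ on $A^c$. Since $f$ is Lipschitz, the standard $L^2$ estimate shows that its utility at time $s$ is
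$$\tfrac12U_{s+h}(\pi_0)+\tfrac12U_{s+h}(\pi_1)+O(\sqrt h).\tag{24}$$

Take $s=t-h$, and form a second lottery by exchanging $\pi_0$ and $\pi_1$. The midpoint of the two lotteries is $0\oplus\frac12(\pi_0+\pi_1)$. Using quasiconcavity of $U_{t-h}$ and letting $h\to0$, we find that $U_t$ is midpoint concave. Being continuous, it is concave.

In particular, $g(x)=U_t(x,0)$ is concave on $\mathbb R$. It is also increasing and bi-Lipschitz, since it is the flow of a Lipschitz ordinary differential equation. Its slope therefore tends to some $\mu>0$ at $+\infty$. Let $\pi_y$ be the lottery, drawn on $[t,t+h]$, between the constant payoffs $R+2y/\mu$ and $g^{-1}(-g(R))$, with zero consumption. It is affine in $y$, and (24) gives
$$\lim_{R\to\infty}\lim_{h\to0}U_t(\pi_y)=\lim_{R\to\infty}\tfrac12\big(g(R+2y/\mu)-g(R)\big)=y.$$
For $0<s<t<T$ and finitely valued $\eta$, it follows that
$$\mathcal E_{s,t}(\eta,c)=\lim_{R\to\infty}\lim_{h\to0}U_s(c\oplus\pi_\eta).$$
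So $\mathcal E_{s,t}$ is concave on such data, and by density on all square integrable data. Finally, for a continuous Lipschitz generator, [12, Proposition 2.3] states that
$$f(s,y,z,c)=\lim_{h\to0}\frac1h\Big(\mathcal E_{s,s+h}\big(y+z\cdot(W(s+h)-W(s)),c\big)-y\Big).$$
Hence $f(s,\cdot)$ is concave for $0<s<T$, and at the endpoints by continuity. $\square$

The proof that (b) and (c) are equivalent uses only that $f$ is continuous and Lipschitz in $w$.

## 4. Applications to Financial Portfolio Optimization

The portfolio problem of [7] discounts utility through a linear term $-\beta y$. We now allow nonlinear discounting. Consider Problem (P) with $I=\mathbb R$, no consumption, and
$$f(y,z)=g(y)+g_1(z).\tag{25}$$
We assume that $g$ and $g_1$ are $C^2$ with bounded first and second derivatives, and that $g_1$ is concave. We also assume that $\phi$ is $C^2$, has $\phi_x>0$, and maps $D$ onto $\mathbb R$. Then (H1) and (H2) hold, and constant plans give (H3). The function $g$ need not be concave.

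### 4.1. Reduction to One Variable

**Lemma 10.** *In this setting, every concavifying index has the form $a(t,y)=-\alpha(t)$ with $\alpha\ge0$.*

*Proof.* In (13), take $z=Re_1$, $y'=1$ and $z'=\mu Re_1$ with $\mu\in\mathbb R$. Divide by $R^2$, average over $R\in[R_0,2R_0]$, and let $R_0\to\infty$. Since $f_z$ is bounded, the average of $f_{z_1z_1}$ tends to zero, and so does $(z\cdot f_z-f)/R^2$. We obtain
$$\tfrac12a_{yy}+2\mu a_y+\mu^2a\le0\qquad\text{for all }\mu,$$
in the sense of distributions. The mollification $a^\varepsilon$ satisfies this pointwise. Letting $\mu\to\infty$ gives $a^\varepsilon\le0$.

The positive function $v=1-a^\varepsilon$ satisfies $\frac12v_{yy}+2\mu v_y+\mu^2v\ge0$ for all $\mu$. Hence $2v_y^2\le vv_{yy}$, which means that $1/v$ is concave in $y$. A positive concave function on $\mathbb R$ is constant. Letting $\varepsilon\to0$ completes the proof. $\square$

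Concavity of a reciprocal index also appears in the classical criterion for convexity of quasi-arithmetic means [25, Section 3.16].

### 4.2. The Critical Horizon

Define
$$\alpha_\phi=\inf_{x\in D}\frac{-\phi_{xx}(x)}{\phi_x(x)^2},\qquad \mathcal N(\alpha)=\sup_{y\in\mathbb R}\big(g_{yy}(y)+\alpha g_y(y)\big).$$
Suppose $\alpha_\phi\ge0$. If $\mathcal N(\alpha)\le0$ for some $\alpha\in[0,\alpha_\phi]$, put $T^*=\infty$. Otherwise put
$$T^*=\int_0^{\alpha_\phi}\frac{d\alpha}{\mathcal N(\alpha)}.\tag{26}$$

**Theorem 11.** *Under the assumptions of this section, every extremal is optimal in every market if and only if $\alpha_\phi\ge0$ and $T\le T^*$.*

*Proof.* For $a=-\alpha(t)$,
$$\mathcal Ma=(g_{yy}+\alpha g_y-\dot\alpha)\,y'^2+D^2g_1[z',z']-\alpha|z'|^2.$$
By Theorem 7 and Lemma 10, sufficiency is thus equivalent to the existence of a locally bounded, right-continuous $\alpha$ with
$$\alpha\ge0,\qquad \dot\alpha\ge\mathcal N(\alpha)\ \text{ in distributions},\qquad \limsup_{t\uparrow T}\alpha(t)\le\alpha_\phi.\tag{27}$$
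This requires $\alpha_\phi\ge0$.

The function $\mathcal N$ is Lipschitz. Let $\bar\alpha$ solve $\dot{\bar\alpha}=\mathcal N(\bar\alpha)$ with $\bar\alpha(T)=\alpha_\phi$. If $\alpha$ satisfies (27), then $\delta=\alpha-\bar\alpha$ satisfies $\dot\delta\ge\ell\delta$ for some bounded measurable $\ell$. Thus $\delta(t)\exp(-\int_0^t\ell\,dr)$ is nondecreasing, with a nonpositive limit at $T$, and so $\alpha\le\bar\alpha$. Hence (27) is solvable exactly when $\bar\alpha\ge0$ on $[0,T]$.

If $\mathcal N(\alpha_0)\le0$ for some $\alpha_0\in[0,\alpha_\phi]$, then $\bar\alpha\ge\alpha_0$ for every horizon. Otherwise $\bar\alpha$, run backward, reaches zero after time $T^*$ and then becomes negative. $\square$

### 4.3. Logarithmic Terminal Utility

Take $\phi(x)=\log x$ on $D=(0,\infty)$, and
$$g(y)=-\beta y+\varepsilon\log\cosh y,\qquad 0<\varepsilon\le\beta.$$
The marginal discount rate $\beta-\varepsilon\tanh y$ is positive and falls as utility rises. Since $g$ is strictly convex, the Hamiltonian is never convex. Here $\alpha_\phi=1$, and for $0\le\alpha\le1$,
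$$\mathcal N(\alpha)=\sup_{|v|<1}\big(\varepsilon(1-v^2)+\alpha(\varepsilon v-\beta)\big)=\varepsilon\Big(1+\frac{\alpha^2}{4}\Big)-\beta\alpha.$$

If $\varepsilon\le4\beta/5$, then $\mathcal N(1)\le0$, and the maximum principle is sufficient for every horizon. If $\varepsilon>4\beta/5$, then $\mathcal N>0$ on $[0,1]$ and $T^*$ is finite. In that case no constant satisfies (27), so there is no time-independent concavifying index, however short the horizon.

For $\varepsilon=\beta$ we have $\mathcal N(\alpha)=\beta(1-\alpha/2)^2$, which gives
$$T^*=\frac2\beta,\qquad \bar\alpha(t)=\frac{4-2\beta(T-t)}{4-\beta(T-t)}\quad(T-t\le T^*).$$
If $T\le2/\beta$, consider the scale $\Phi(t,y)=\int_0^ye^{\bar\alpha(t)v}dv$. By Remark 6 it makes the generator concave, and it turns the terminal map into $x-1$. The convex Hamiltonian and the linear terminal map of [7, Lemma 4] are thus recovered in this moving scale. If $T>2/\beta$, no set $\{U_0\ge y_0\}$ is convex, and some market has a portfolio that satisfies the maximum principle but is not optimal.

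## 5. Concluding Remarks

Under (H1)–(H3), the maximum principle is sufficient in all markets exactly when the utility is concave over every time interval in a suitable scale. The scale is found by dynamic programming applied to the second variation. Under (H4), the generator itself must be concave, so the hypothesis of Shi and Yu cannot be weakened if it is to cover all linear systems.

Several questions remain. Theorems 7 and 11 concern bounded plans and markets with random coefficients. In one fixed market, such as the Black–Scholes market, sufficiency may persist beyond $T^*$. We have shown that $a^*$ is right-continuous and locally of bounded variation in time, but not that a differentiable scale always exists. Finally, our proofs use that the generator is deterministic, and we do not know the corresponding criterion for random generators.
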